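# The price of a bounded support in linear distributional reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare, Le Roux, Castro and Moitra (2019) bounded the value error of Cramér-based policy evaluation with linear features, and read their bound as a sign that the method can be worse than TD learning. Later work showed that the two methods predict identical values if no Bellman target is ever clipped. We determine what happens on narrower supports. Let all returns lie in $[-1,1]$, let the atoms cover $[-W,W]$ with $W\ge1$, and let $H=1/(1-\gamma)$. On fine grids, the worst-case distance between the two value estimates, per unit of Cramér approximation error, has order $\sqrt{WH}$ up to $W=\sqrt H$. It equals $\sqrt{WH}\exp(-(\frac14+o(1))W^2/H)$ for $\sqrt H\ll W\ll H$. The lower bounds use deterministic returns and features for which TD is exact. The 2019 bound is therefore tight on narrow supports, widening the support can increase the error, and agreement with TD is restored at the sharp threshold $W\sim\sqrt{3H\ln H}$.

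## 1 Introduction

Categorical distributional reinforcement learning describes the return by weights on a fixed grid of atoms (Bellemare et al., 2017; Rowland et al., 2018). Agents usually act on the mean of this prediction. Bellemare et al. (2019) introduced S51, a variant trained with a Cramér loss, and proved that it converges with linear features. Their bound on the error of its mean grows with the width of the support, unlike the bound for temporal-difference (TD) learning (Tsitsiklis and Van Roy, 1997). They suggested that the distributional method might be the worse of the two, but gave no process attaining their bound.

Subsequent results point the other way. Lyle et al. (2019) and Peng et al. (2025) showed that linear Cramér methods can reproduce the value estimates of TD exactly. Bellemare et al. (2023, Chapter 9) and Jin et al. (2025) refined the upper bounds on the distributional error. The lower bounds of Mou et al. (2023) and Amortila et al. (2023) concern scalar methods and say nothing when the value function is representable.

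Exact agreement with TD relies on no Bellman target leaving the support. Guaranteeing this can take a support about $H=1/(1-\gamma)$ times wider than the range of the returns. Practical supports are much narrower, and the resulting truncation is a recognized source of bias (Chang et al., 2026). Some bias is to be expected if the support misses returns that occur. We ask what is lost when it contains all of them.

We answer with matching upper and lower bounds. There are processes with returns in $[-1,1]$ on which TD is exact and the Cramér approximation error is at most $H^{-1/2}$, yet the value error of S51 has order $H^{1/4}$. Conversely, for all processes and all features spanning the constants, padding the support by a factor of order $\sqrt{H\log H}$ makes the discrepancy vanish. No smaller order suffices.

## 2 Background

Fix a policy on a finite state space $\mathcal X$ and a discount $\gamma\in(0,1)$. From state $x$ the process draws a reward and a next state $(R,X')$. Let $\xi$ be a stationary distribution with full support. The return $Z^\pi(x)$ has law $\mathbf P^\pi(x)$, cumulative distribution function (CDF) $F^\pi(x,\cdot)$ and mean $V^\pi(x)$. We write $\mathcal T^\pi$ for the distributional Bellman operator and $\Pi$ for the orthogonal projection in $L^2(\xi)$ onto the span of the features.

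We assume throughout that **all returns lie in $[-1,1]$** and that **the features span the constant function**. The first assumption fixes the unit of reward and implies $|R|\le2$.

### 2.1 Approximation on a Fixed Support

The support consists of $k$ equally spaced atoms $-W=z_1<\dots<z_k=W$, with $W\ge1$ and spacing $h\le1$. The intervals $[z_i,z_{i+1})$ are called *cells*. The categorical projection $\Pi_C$ clips a point mass to $[-W,W]$ and splits it between the neighbouring atoms by linear interpolation. It extends linearly to signed measures.

S51 regresses $\Pi_C\mathcal T^\pi\mathbf P$ on the features, using the Cramér loss and a penalty that pulls the total mass to one. For targets of unit mass this loss is a positive definite quadratic form in the residual. The matrix of the form cancels from the normal equations, so the regression applies $\Pi$ to each atom separately. The limit of S51 is thus the unit-mass solution of
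$$\tilde{\mathbf P}=\Pi\,\Pi_C\mathcal T^\pi\tilde{\mathbf P}.$$
The linear algorithms of Bellemare et al. (2023) and Peng et al. (2025) have the same fixed point when run on this support. Let $\tilde F$ be its CDF and $\tilde V$ its mean.

We work with CDFs. For a function $D(x,z)$ put $\|D\|^2=\sum_x\xi(x)\int D(x,z)^2dz$, and define
$$(A_rf)(z)=f\Big(\frac{z-r}{\gamma}\Big),\qquad (AD)(x,\cdot)=\mathbb E\big[A_RD(X',\cdot)\mid x\big].$$
Let $Q$ replace a function of $z$ by its average on each cell, and by zero outside $[-W,W)$. On differences of CDFs, $\mathcal T^\pi$ acts as $A$ and $\Pi_C$ acts as $Q$. The operator $\Pi Q$ is an orthogonal projection. It acts separately on each *block* $\mathcal X\times[z_i,z_{i+1})$.

Let $E=\Pi QF^\pi-F^\pi$ on $[-W,W)$ and $E=0$ elsewhere. Then $\varepsilon=\|E\|$ is the *approximation error*, the least Cramér distance from $\mathbf P^\pi$ to a representable prediction. The function $E$ vanishes on cells that miss $[-1,1]$. Predicting the CDF $1/2$ on the other cells shows that $\varepsilon\le1$. Since $AF^\pi=F^\pi$, the error $D=\tilde F-F^\pi$ satisfies
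$$D=\Pi QAD+E,\qquad \Pi QE=0,\qquad \tilde V-V^\pi=-\int D\,dz.\tag{1}$$

### 2.2 Existing Guarantees

For a weight $w(x,z)\ge0$ and any $B(x,z)$, Jensen's inequality and a change of variables give
$$\|wAB\|^2\le\gamma\,\mathbb E\int w(X,R+\gamma z)^2B(X',z)^2dz,\qquad X\sim\xi.\tag{2}$$
In particular $\|A\|\le\sqrt\gamma$, so (1) has a unique solution. Pythagoras and Cauchy–Schwarz yield
$$\|D\|\le\sqrt H\,\varepsilon,\qquad\|\tilde V-V^\pi\|_\xi\le\sqrt{2W}\,\|D\|\le\sqrt{2WH}\,\varepsilon.\tag{3}$$
These are Theorems 1 and 2 of Bellemare et al. (2019) in our units.

Let $V_{\rm TD}$ be the fixed point of linear TD with the same features. It satisfies $\|V_{\rm TD}-V^\pi\|_\xi\le(1-\gamma^2)^{-1/2}\|\Pi V^\pi-V^\pi\|_\xi$ (Bellemare et al., 2023, Theorem 9.8). As $\Pi V^\pi-V^\pi=-\int_{-2}^2E\,dz$, this is at most $2\sqrt H\varepsilon$. Hence
$$\|\tilde V-V_{\rm TD}\|_\xi\le4\sqrt{WH}\,\varepsilon.\tag{4}$$
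If $W\ge2H$, then $|R+\gamma z_i|\le W$ and $\Pi_C$ preserves the mean of every target. In that case $\tilde V=V_{\rm TD}$, which is the equivalence of Lyle et al. (2019).

## 3 Reweighting the Cramér Distance

The Cramér distance does not record where on the return axis an error lies, whereas clipping acts only at the ends of the support. We proceed in three steps.

1. We find state-dependent weights under which the Bellman operator still contracts.
2. We show that projection expands these weighted norms only to second order in the variation of the weight.
3. We balance the two effects, first with a weight that grows outwards and then with one that decays.

Exponential weights are used in a similar way by Combes and Thomas (1973) and Davies (1987).

Let $\mathcal S(x)\subseteq[-1,1]$ be the closed support of $\mathbf P^\pi(x)$, and set
$$d_-(x,z)=\min_{y\in\mathcal S(x)}|z-y|,\qquad d_+(x,z)=\max_{y\in\mathcal S(x)}|z-y|.$$
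Both lie between $|z|-1$ and $|z|+1$, so they vary by at most $\ell:=2+h$ on a block. The Bellman equation gives $R+\gamma\mathcal S(X')\subseteq\mathcal S(X)$ almost surely. Therefore
$$d_-(X,R+\gamma z)\le\gamma d_-(X',z),\qquad d_+(X,R+\gamma z)\ge\gamma d_+(X',z).$$
Suppose that $\chi\ge0$ is nondecreasing and $d=d_-$, or nonincreasing and $d=d_+$. Then (2) gives
$$\|\chi(d)AB\|^2\le\gamma\,\|\chi(\gamma d)B\|^2.\tag{5}$$

These weights do not commute with $\Pi Q$. The next lemma bounds the cost. Its second part is a form of the Kantorovich–Wielandt inequality. All proofs are deferred to the appendix.

**Lemma 1 (Weighted projection).** *Let $\bar f$ be an orthogonal projection of $f$ in an $L^2$ space, and let $w$ take values in $[w_0,w_1]\subset[0,\infty)$. Then*

*(i) $\|w\bar f\|^2-(w_1-w_0)^2\|\bar f\|^2\le\|wf\|^2$;*

*(ii) if $w_0>0$ and $\theta=\ln(w_1/w_0)$, then $e^{-\theta^2}\|w\bar f\|^2\le\|wf\|^2$.*

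## 4 Analysis

We first improve (4) on wide supports, then construct processes that attain the improved bound.

### 4.1 Upper bound

#### 4.1.1 Tails of the fixed point

The fixed point is a signed measure and may put weight far from every true return. Whatever the features, its tails are Gaussian on the scale $\sqrt H$.

**Lemma 2 (Gaussian tails).** *Let $\eta\in(0,1)$, $H\ge8/\eta$ and $\kappa=(1-\eta)/\ell^2$. For every $y\ge4$,*
$$\|\mathbf 1_{|z|\ge y}D\|\le\sqrt{2H}\,\varepsilon\,\exp\big(-\kappa\gamma^2(y-4)^2/H\big).$$

#### 4.1.2 Distance to the TD solution

Clipping errors feed back into the fixed point. Controlling this feedback by contraction alone would cost a further power of $H$. A cutoff argument, in the manner of Caccioppoli's inequality, costs only a constant.

**Lemma 3 (Tails control the interior).** *Let $D'$ be the error on a wider support, obtained by adding atoms on both sides at the same spacing, and let $B=D-D'$. Suppose $\eta\in(0,1)$, $\gamma\ge1/2$, $W^2\ge H$ and $\eta W\ge2$. With $y=(1-\eta)W-2$,*
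$$\|B\|\le(7/\eta)\,\|\mathbf 1_{|z|>y}B\|.$$

Taking the wider support large enough to avoid clipping gives our first main result.

**Theorem 1 (Upper bound).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that for every process, feature set and support as in Section 2,*
$$\|\tilde V-V_{\rm TD}\|_\xi\le C_\eta\sqrt{WH}\,\exp\Big(-(1-\eta)\frac{W^2}{(2+h)^2H}\Big)\,\varepsilon.$$

### 4.2 Lower bound

Call an instance *TD-exact* if its chain is irreducible and aperiodic, its return from each state is deterministic and lies in $[-1,1]$, and its features span both $1$ and $V^\pi$. On such an instance $V_{\rm TD}=V^\pi$.

#### 4.2.1 Source, conveyor and reservoir

Our instances have three parts, linked by shared features. A *source* emits a small multiple of the CDF error
$$g=\mathbf 1_{[-1/4,0)}-\mathbf 1_{[0,1/4)}.$$
This error integrates to zero, so it does not affect the mean. A *conveyor* carries it to the edge of the support, where clipping removes part of it. A *reservoir* accumulates the remainder over about $H$ steps.

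In the following definitions we also allow $h=0$, meaning that $Q$ is multiplication by $\mathbf 1_{[-W,W]}$.

A conveyor of length $N$ consists of a finite set $\Omega$ of lanes, unit vectors $\psi_0,\dots,\psi_N\in[0,\infty)^\Omega$, and potentials $v_0,\dots,v_N:\Omega\to[-1,1]$. Its rewards are $r_t=v_t-\gamma v_{t-1}$. Its transfer operator $M$ and efficiency $\rho$ are given by
$$M_t=Q\sum_{j\in\Omega}\psi_t(j)\psi_{t-1}(j)A_{r_t(j)},\qquad M=M_N\cdots M_1,\qquad\rho=\prod_{t=1}^N\langle\psi_t,\psi_{t-1}\rangle.$$
Note that $\|M\|\le\rho$.

For the reservoir, put $\alpha=\sqrt{W/H}$, $\bar\alpha=\sqrt{1-\alpha^2}$, $K_1=(QA_0)^2$ and $K_2=QA_{-\gamma/2}QA_{1/2}$. Given $q\in L^2[-W,W]$, let $f$ be the unique solution of
$$f=\bar\alpha K_1(\bar\alpha QA_0f+\alpha q)+\alpha K_2(\alpha QA_0f-\bar\alpha q).\tag{6}$$
Define the *gain* $\tau\in L^2[-W,W]$ by $\int f=\langle\tau,q\rangle$ for all $q$, and extend it by zero.

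**Lemma 4 (Reservoir gain).** *Let $1\le W\le H/4$ and $0\le h\le1/(4H)$. Then $\|\tau\|\le\sqrt{2WH}$, and $\tau\ge\sqrt{WH}/13$ on $[W-\frac14,W]$. If $h=0$, then also $\tau\ge0$ and $\int\tau\le\sqrt{WH}$.*

**Lemma 5 (Realization).** *Let $1\le W\le H/4$ and $\delta\in(0,1]$, and fix a conveyor with $\rho>0$. There is a TD-exact instance with $2(N+2)|\Omega|+15$ states and the following property. On every grid of $[-W,W]$ such that*
$$h\le\frac{\delta^2}{10^4H}\quad\text{and}\quad|\langle\tau,Mg\rangle|\ge\delta\rho\sqrt{WH},\tag{7}$$
*we have $\varepsilon\le H^{-1/2}$ and $\|\tilde V-V^\pi\|_\xi\ge\delta^{3/2}\rho\sqrt W/300$.*

#### 4.2.2 Tightness of the existing bound

The rewards along a lane telescope, as in potential-based shaping (Ng et al., 1999), so no single lane can carry $g$ far. A feature, however, can pass from lane to lane and collect only the positive rewards. Passing gradually over $L$ steps loses a fraction $O(1/L)$ of the signal. This device is modelled on dragging a quantum state by repeated projections (Aharonov and Vardi, 1980) and on adiabatic pumping (Thouless, 1983).

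**Lemma 6 (Two lanes).** *Let $1\le S\le\min(W,H/12)$. There are $N\le\min(9S^2,H/2)$ and $\rho\ge e^{-3-108S^2/H}$ with the following property. For each $s\in[-S,S]$, some two-lane conveyor has length $N$ and efficiency $\rho$, each of its operators $M_t$ has the form $\rho^{1/N}QA_r$, and for $h=0$,*
$$(Mg)(z)=\rho\,\mathbf 1_{[-W,W]}(z)\,g\big((z-s)/\gamma^N\big).$$

**Theorem 2 (Explicit lower bound).** *There is an absolute constant $c>0$ such that, whenever $1\le W\le H/12$, some TD-exact instance with $O(\min(W^2,H))$ states satisfies*
$$\varepsilon\le H^{-1/2},\qquad\|\tilde V-V^\pi\|_\xi\ge c\sqrt W\,e^{-108W^2/H}\ge c\sqrt{WH}\,e^{-108W^2/H}\,\varepsilon$$
*on every grid of $[-W,W]$ with $h\le c/H$.*

When also $W\le\sqrt H$, this matches (3) up to a constant. Both theorems of Bellemare et al. (2019) are then tight on the same instance, although TD makes no error on it.

The error is also not monotone in the width. Take the instance built for $W=\sqrt H$. The proof of Lemma 5 gives $\varepsilon\le H^{-1/2}$ on fine grids of any width. The value error is therefore at most $\sqrt2$ at $W=1$, of order $H^{1/4}$ at $W=\sqrt H$, and $o(1)$ at $W=2\sqrt{H\ln H}$.

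#### 4.2.3 The exact exponent

A more efficient conveyor keeps about half of its weight near each of the potentials $-1$ and $+1$. It attains the exponent of Theorem 1.

**Theorem 3 (Sharp lower bound).** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, whenever $1\le W\le c_\eta H$, some TD-exact instance satisfies, for all sufficiently large $k$,*
$$\varepsilon\le H^{-1/2},\qquad\|\tilde V-V^\pi\|_\xi\ge c_\eta\sqrt W\exp\Big(-(1+\eta)\frac{W^2}{4H}\Big).$$

Define the worst-case ratio
$$\Gamma(W,H)=\limsup_{k\to\infty}\ \sup\ \|\tilde V-V_{\rm TD}\|_\xi/\varepsilon,$$
where the supremum runs over all processes and features as in Section 2 with $\varepsilon>0$. Theorems 1 and 3 immediately give the following.

**Corollary 1.** *For $1\le W\le c_\eta H$,*
$$c_\eta\sqrt{WH}\,e^{-(1+\eta)W^2/(4H)}\le\Gamma(W,H)\le C_\eta\sqrt{WH}\,e^{-(1-\eta)W^2/(4H)},$$
*and the upper bound holds for all $W\ge1$. As $H\to\infty$, $\sup_W\Gamma(W,H)=\Theta(H^{3/4})$, and for each fixed $a>0$,*
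$$\Gamma\big(\sqrt{aH\ln H},\,H\big)=H^{(3-a)/4+o(1)}.$$
*The same holds if the supremum is restricted to TD-exact instances.*

## 5 Discussion and Conclusion

The concern of Bellemare et al. (2019) and the equivalence of Lyle et al. (2019) describe different widths of the support. The worst-case ratio passes from diverging to vanishing at $W\sim\sqrt{3H\ln H}$. Below this width, a support that contains every true return does not protect the value estimate.

Bellemare et al. (2019) asked whether a different loss could preserve expectations better. As long as the target is formed by $\Pi_C$, every positive definite quadratic loss has the same fixed point and is subject to our lower bounds. One can instead pad the support as in Theorem 1, or learn the value with a separate TD output.

Some questions remain. Since $\varepsilon\le1$, the unnormalized discrepancy on fine grids at $W=\sqrt{aH\ln H}$ vanishes for $a>3$, and by Theorem 3 it can diverge for $a<1$. This fixes the order of its threshold but not the constant. We have not determined the exponent on coarse grids or for $W$ proportional to $H$. Finally, our instances mix slowly and use adversarial features, so they do not indicate how large the effect is on typical problems.

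## Appendix

### Tails of the fixed point

**Proof of Lemma 1.** Part (i) is trivial if $w_0=0$, so assume $w_0>0$. The residual $n=f-\bar f$ is orthogonal to $\bar f$. For any real $\mu$,
$$\|wf\|^2-\|w\bar f\|^2=2\langle(w-\mu/w)\bar f,wn\rangle+\|wn\|^2\ge-\|(w-\mu/w)\bar f\|^2.$$
The choice $\mu=w_0w_1$ gives $|w-\mu/w|\le w_1-w_0$, proving (i). The choice $\mu=2w_0^2w_1^2/(w_0^2+w_1^2)$ gives $|w-\mu/w|\le w\tanh\theta$. Since $1-\tanh^2\theta=\cosh^{-2}\theta\ge e^{-\theta^2}$, this proves (ii). ∎

**Proof of Lemma 2.** Put $s=(d_--3)_+$, $w=e^{\kappa s^2/H}$ and $\bar w=e^{\kappa\gamma^2s^2/H}$. We claim that, with norms restricted to any one block,
$$\Big(1-\frac1{4H}\Big)\|\bar wD\|^2\le\|wAD\|^2+\|E\|^2.\tag{8}$$
If the cell meets $[-1,1]$, then $|z|\le2$ and $w=\bar w=1$ on the block. In this case (8) follows from (1) and Pythagoras.

On any other block, $D=\Pi QAD$. Let $\theta=\ln(\sup w/\inf w)$ over the block. At each of its points $\theta\le\kappa\ell(2s+\ell)/H$. Using $(1-\eta)(a+b)^2\le(1-\eta/2)a^2+2b^2/\eta$ and $H\ge8/\eta$,
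$$\theta^2\le\frac{(1-\eta)\kappa(2s+\ell)^2}{H^2}\le\frac{4(1-\eta/2)\kappa s^2}{H^2}+\frac{2}{\eta H^2}\le\frac{2\kappa(1-\gamma^2)s^2}{H}+\frac1{4H}.$$
So $e^{-\theta^2}w^2\ge(1-\frac1{4H})\bar w^2$ pointwise, and Lemma 1(ii) gives (8).

Since $(\gamma d_--3)_+\le\gamma s$, inequality (5) gives $\|wAD\|^2\le\gamma\|\bar wD\|^2$ on the whole space. Summing (8) over blocks yields $\|\bar wD\|^2\le\frac43H\varepsilon^2$. The lemma follows because $s\ge|z|-4$. ∎

### Distance to the TD solution

**Proof of Lemma 3.** The function $E$ is the same for both supports. Hence $B=\Pi QAB$ on each block inside $[-W,W)$.

Let $\chi$ equal $1$ on $[0,(1-\eta)W]$, equal $0$ on $[(1-\eta/2)W,\infty)$, and be linear in between. Its Lipschitz constant is $2/(\eta W)$. The weight $\chi(d_+)$ vanishes for $|z|\ge W$, since there $d_+\ge W-1\ge(1-\eta/2)W$.

Let $o(z)\le6/(\eta W)$ be the oscillation of this weight on the block containing $z$, with $o=0$ outside $[-W,W)$. Summing Lemma 1(i) over blocks and applying (5),
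$$\sum_x\xi(x)\int\big[\chi(d_+)^2-\gamma\chi(\gamma d_+)^2-o^2\big]B^2\,dz\le0.$$
If $|z|\le y$, then $d_+\le(1-\eta)W$ on the whole block, and the bracket equals $1/H$.

In general, $\chi(\gamma d_+)-\chi(d_+)$ vanishes unless $d_+\le2W$, so it is at most $4/(\eta H)$. The bracket is therefore at least
$$-\frac8{\eta H}-\frac{36}{\eta^2W^2}\ge-\frac{44}{\eta^2H}.$$
Thus $\|\mathbf 1_{|z|\le y}B\|^2\le44\eta^{-2}\|\mathbf 1_{|z|>y}B\|^2$, which implies the claim. ∎

**Proof of Theorem 1.** It suffices to take $\eta\le1/10$ and prove the bound with $1-6\eta$ in place of $1-\eta$. If $W\ge2H$, the left side is zero. If $W^2\le36H/\eta^2$, the bound follows from (4).

In the remaining case $6\sqrt H/\eta<W<2H$. Then $\eta W\ge6$ and $H\ge9/\eta^2$, so Lemmas 2 and 3 apply. Choose the wider support in Lemma 3 with half-width at least $2H$. Its fixed point has mean $V_{\rm TD}$, so $\tilde V-V_{\rm TD}=-\int B\,dz$. Put
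$$m=\kappa\gamma^2(1-2\eta)^2\frac{W^2}H\ge(1-6\eta)\frac{W^2}{\ell^2H}\ge1.$$
We have $y-4\ge(1-2\eta)W$, and $jW-4\ge j(1-2\eta)W$ for $j\ge1$. Apply Cauchy–Schwarz on each set $\{jW\le|z|<(j+1)W\}$, then Lemma 3, then Lemma 2 to both $D$ and $D'$:
$$\begin{aligned}\|\tilde V-V_{\rm TD}\|_\xi&\le\sqrt{2W}\Big(\|B\|+\sum_{j\ge1}\|\mathbf 1_{|z|\ge jW}B\|\Big)\\&\le4\sqrt{WH}\,\varepsilon\Big(\frac7\eta e^{-m}+\sum_{j\ge1}e^{-j^2m}\Big).\end{aligned}$$
The last sum is at most $2e^{-m}$. ∎

### Source, conveyor and reservoir

The operator $\gamma^{-1}QA_r$ propagates the density of a particle that moves from $z$ to $r+\gamma z$ and is killed if it leaves $[-W,W]$. If $h>0$, a surviving particle is then redrawn uniformly within its cell. We use this description repeatedly.

**Proof of Lemma 4.** The operators $K_1,K_2$ are contractions. Applying Cauchy–Schwarz to (6),
$$\|f\|^2\le\|\bar\alpha QA_0f+\alpha q\|^2+\|\alpha QA_0f-\bar\alpha q\|^2\le\gamma\|f\|^2+\|q\|^2.$$
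Hence $|\int f|\le\sqrt{2WH}\|q\|$, which bounds $\|\tau\|$. With $K=(\bar\alpha^2K_1+\alpha^2K_2)QA_0$, which has norm at most $\gamma^{3/2}$, the solution of (6) is
$$f=\alpha\bar\alpha\sum_{n\ge0}K^n(K_1-K_2)q.\tag{9}$$

Let $q$ be a square-integrable probability density on $[W-\frac14,W]$. Since $\frac12+\gamma(W-\frac14)\ge W$, we have $K_2q=0$. Consider a particle drawn from $q$ that takes two steps with reward $0$ and then moves in rounds of three steps. A round has rewards $(0,0,0)$ with probability $\bar\alpha^2$ and $(0,\frac12,-\frac\gamma2)$ otherwise. Then $\int K^nK_1q$ is $\gamma^{3n+2}$ times the probability of surviving $n$ rounds.

A step with reward $0$ never kills the particle. Each reward $-\gamma/2$ cancels the preceding reward $1/2$, and the redraws displace the particle by at most $hH\le1/4$ in total. Its position at step $i$ is thus at most $\gamma^iW+3/4$ in absolute value. This is at most $W$ once $i\ge3H/(2W)$, because $e^{-2x}\le1-x$ on $[0,3/4]$.

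So the particle survives forever if its first $\lfloor H/(2W)\rfloor$ rounds have zero rewards. This has probability at least $1-\alpha^2H/(2W)=1/2$. Therefore
$$\langle\tau,q\rangle\ge\frac{\alpha\bar\alpha\gamma^2}{2(1-\gamma^3)}\ge\frac{\bar\alpha\gamma^2}6\sqrt{WH}\ge\frac{\sqrt{WH}}{13}.$$
As $q$ was arbitrary, the pointwise bound holds almost everywhere on $[W-\frac14,W]$.

If $h=0$, then $(K_1-K_2)q=A_0^2(q\,\mathbf 1_{1/2+\gamma z>W})$ for every $q\in L^2[-W,W]$. By (9), $\tau$ is nonnegative and vanishes outside $[W-\frac12,W]$. Cauchy–Schwarz gives $\int\tau\le\sqrt{WH}$. ∎

**Proof of Lemma 5.** Put $\beta^2=\delta/(100H)$ and $\bar\beta=\sqrt{1-\beta^2}$.

*The process.* We specify a function $V:\mathcal X\to[-1,1]$ and give each transition $x\to x'$ the reward $V(x)-\gamma V(x')$. Every return from $x$ then equals $V(x)$. We begin with deterministic transitions on three groups of states.

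- The source has three absorbing states, with $V=-\frac14,0,\frac14$.
- The conveyor has states $(t,j,\pm)$ with stage $t\in\mathbb Z/(N+2)$ and lane $j\in\Omega$. A transition lowers $t$ by one. Here $V=v_t(j)$, with $v_{N+1}=0$.
- The reservoir has states $[p,j,\pm]$ with phase $p\in\mathbb Z/3$ and lane $j\in\{1,2\}$. A transition lowers $p$ by one. Here $V=\frac12$ at $[1,2,\pm]$ and $V=0$ elsewhere.

Let $\xi$ give each group mass $1/3$, spread uniformly. It is stationary.

*The features.* Call a function on the last two groups even or odd according to its behaviour under the exchange of $+$ and $-$. Let $o_{t,j}$ and $o'_{p,j}$ be the odd unit vectors of $L^2(\xi)$ supported on $(t,j,\pm)$ and $[p,j,\pm]$ respectively, positive at $+$. Let $u=\frac3{\sqrt6}(1,-2,1)$, a unit vector supported on the source. Set
$$a_t=\sum_j\psi_t(j)o_{t,j},\qquad b_p=\bar\alpha o'_{p,1}+\alpha o'_{p,2},\qquad b^\perp=\alpha o'_{0,1}-\bar\alpha o'_{0,2}.$$
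The feature space is spanned by two mutually orthogonal families:

(a) all even functions, and all functions on the source that are orthogonal to $u$;

(b) the orthonormal functions
$$\bar\beta u+\beta a_0,\quad a_1,\dots,a_{N-1},\quad\frac{a_N+b^\perp}{\sqrt2},\quad b_0,\quad o'_{1,1},\quad o'_{1,2},\quad b_2.$$

Family (a) spans $1$ and $V$. For a function $\phi$ of the state, write $D_\phi(z)=\langle\phi,D(\cdot,z)\rangle_\xi$, and likewise for other functions of $(x,z)$.

*The approximation error.* The component of $F^\pi$ orthogonal to (a) is $u\otimes c_0g$, where $c_0=1/\sqrt{54}$. So on $[-W,W)$,
$$E=(QF^\pi-F^\pi)+(-\beta^2u+\beta\bar\beta a_0)\otimes c_0Qg.$$
The two terms are orthogonal, with squared norms at most $h$ and $\beta^2$. Hence $\varepsilon^2\le h+\beta^2\le1/H$.

*The source.* The operator $A$ acts separately on each group and preserves parity. By (1), $D$ has no odd part at stage $N+1$, so $(AD)_{a_0}=0$. It follows that
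$$D_{a_0}=\beta\bar\beta G,\qquad G:=c_0Qg+Q(AD)_u.$$
The restriction $D^{\rm src}$ of $D$ to the source satisfies
$$D^{\rm src}=(I-\beta^2uu^*)QAD^{\rm src}-\beta^2u\otimes c_0Qg+(QF^\pi-F^\pi)^{\rm src},$$
where $uu^*$ is the projection onto $u$. The last term is orthogonal to the others. With $n_0=\|D^{\rm src}\|$, convexity gives
$$n_0^2\le(\sqrt\gamma\,n_0+\beta^2)^2+h\le\sqrt\gamma\,n_0^2+\frac{\beta^4}{1-\sqrt\gamma}+h.$$
Since $1-\sqrt\gamma\ge1/(2H)$, we get $n_0\le2H\beta^2+\sqrt{2Hh}$. Also $\|Qg-g\|^2\le3h$, because $|g|\le1$ and $g$ has three jumps. Therefore
$$\|G-c_0g\|\le2H\beta^2+2\sqrt{Hh}\le\delta/25.$$

*The conveyor.* At stage $t\le N$ the odd part of $D$ is $a_t\otimes D_{a_t}$. Hence $Q(AD)_{a_t}=M_tD_{a_{t-1}}$ for $1\le t\le N$. For $t<N$ this equals $D_{a_t}$, by (1). Thus $Q(AD)_{a_N}=\beta\bar\beta MG$.

*The reservoir.* The odd part of $D$ at phase 2 is $b_2\otimes f$, where $f=D_{b_2}$. Phase 0 leads to phase 2 with zero reward, so the odd part of $AD$ at phase 0 is $b_0\otimes A_0f$. This has no $b^\perp$ component. By (1),
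$$D_{b_0}=QA_0f,\qquad q:=D_{b^\perp}=\tfrac12\beta\bar\beta MG.$$
The coefficients of $D$ on $o'_{0,1}$ and $o'_{0,2}$ are therefore $\bar\alpha QA_0f+\alpha q$ and $\alpha QA_0f-\bar\alpha q$. Every function on phase 1 is representable, so the next two backups apply $K_1$ in lane 1 and $K_2$ in lane 2. Projecting onto $b_2$ gives exactly (6). By (7) and Lemma 4,
$$\|\tilde V-V^\pi\|_\xi\ge\Big|\int f\Big|=\frac{\beta\bar\beta}2|\langle\tau,MG\rangle|\ge\frac{\beta\bar\beta}2\Big(c_0-\frac{\sqrt2}{25}\Big)\delta\rho\sqrt{WH}\ge\frac{\delta^{3/2}\rho\sqrt W}{260}.$$

*Irreducibility.* With probability $p_0>0$, replace each transition by a draw from $\xi$, keeping the formula for the reward. The chain becomes irreducible and aperiodic, while $\xi$, the returns and $E$ are unchanged. The operator $A$ changes by at most $2p_0$ in norm. We have $\|D\|\le1$ by (3), and $\|(I-\Pi QA)^{-1}\|\le2H$ for both chains. So $\tilde V$ changes by at most $4Hp_0\sqrt{2W}$, uniformly in $h$. A small enough $p_0$ preserves the bound with $300$ in place of $260$. ∎

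The rewards above depend on the transition. To make them depend on the state alone, take the pairs $(x,x')$ as states and give them the features of $x$. This squares the number of states and leaves $\varepsilon$ and the fixed point unchanged.

### Tightness of the existing bound

**Proof of Lemma 6.** Let $n=\lceil2S\rceil\le3S$, $L=\min(n,\lfloor H/(2n)\rfloor)\ge2$ and $N=nL$. Then $N\le\min(9S^2,H/2)$ and $\gamma^N\ge1/2$. Put $r^*=s/\sum_{i=0}^{n-1}\gamma^{iL}$, so that $|r^*|\le1$. Define
$$\psi_t=\Big(\big|\cos\tfrac{\pi t}{2L}\big|,\ \big|\sin\tfrac{\pi t}{2L}\big|\Big),\qquad v_0=0.$$
If $L\nmid t$, set $v_t=\gamma v_{t-1}$, so both rewards are zero. If $L\mid t$ and $t>0$, then $\psi_t$ occupies a single lane. Set $v_t=r^*$ on that lane and $v_t=0$ on the other. The occupied lane has had potential zero since time $t-L$, so its reward is $r^*$.

Thus $M_t=\cos(\frac\pi{2L})QA_r$, with $r=r^*$ if $L\mid t$ and $r=0$ otherwise. Since $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$ and $n/L\le\max(1,4n^2/H)$,
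$$\rho\ge e^{-3n/L}\ge e^{-3-108S^2/H}.$$
Without killing or redraws, a particle starting at $z$ ends at $\gamma^Nz+s$. Its positions at multiples of $L$ form a monotone sequence, and between these times it moves towards zero. So a particle starting in $[-W,W]$ survives exactly when its endpoint lies in $[-W,W]$. This proves the formula for $Mg$. ∎

**Proof of Theorem 2.** Use Lemma 6 with $S=s=W$. Let $g_t$ be $\rho^{-t/N}M_t\cdots M_1g$ computed with $h=0$, and let $g_t+e_t$ be the same quantity computed on the grid. Then $g_N$ is the indicator of $[W-\gamma^N/4,W)$.

We have $e_0=0$ and $e_t=QA_re_{t-1}-(I-Q)g_t$, where $r$ is the reward of step $t$. The two terms are orthogonal. Each $g_t$ is a step function bounded by one with at most three jumps. Hence $\|e_t\|^2\le\gamma\|e_{t-1}\|^2+3h$, and $\|e_N\|^2\le3hH$. By Lemma 4,
$$\langle\tau,Mg\rangle\ge\rho\sqrt{WH}\Big(\frac1{104}-\sqrt{6hH}\Big).$$
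So (7) holds with $\delta=1/200$ whenever $h\le\delta^2/(10^4H)$. Lemma 5 completes the proof. ∎

### The exact exponent

**Proof of Theorem 3.** It suffices to take $\eta\le1/10$ and obtain the factor $1+O(\eta)$ in the exponent. Below, $c$ and $C$ denote positive constants that depend only on $\eta$. Write $\Lambda=W^2/H$ and $\nu=W/H$. By Theorem 2 we may assume $\Lambda\ge1$. We take $\nu$ sufficiently small in terms of $\eta$, which also makes $H\ge1/\nu$ large. Until the last step we work with $h=0$ and a continuum of lanes.

*Step 1: an efficient step.* For $\theta\in\mathbb R$ let $\psi(\theta)=e^{-|\theta|}$, a unit vector of $L^2(\mathbb R)$. Let $v(\theta)$ be $\theta/\eta$ clipped to $[-1,1]$. A conveyor step from $(\psi,v)$ to $(\psi(\cdot+\sigma),v(\cdot+\sigma))$, with $\sigma\ge0$, has efficiency
$$\int\psi(\theta)\psi(\theta+\sigma)\,d\theta=(1+\sigma)e^{-\sigma}\ge e^{-\sigma^2/2}.$$
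Its operator is this efficiency times $Q\,\mathbb E A_R$. Here $R=v(\theta+\sigma)-\gamma v(\theta)$, and $\theta$ has density proportional to $\psi(\theta)\psi(\theta+\sigma)$. We have $-1/H\le R\le\sigma/\eta+1/H$.

The density is symmetric about $-\sigma/2$ and $v$ is odd, so
$$\mathbb ER=\tfrac{1+\gamma}2\,\mathbb E[v(\theta+\sigma)-v(\theta)].$$
The function $v(\cdot+\sigma)-v$ is nonnegative and has integral $2\sigma$. It is supported on $[-\eta-\sigma,\eta]$, where the density is at least $e^{-2\eta-\sigma}$. Hence $\mathbb ER\ge2\sigma e^{-4\eta}$ for $\sigma\le\eta$ and large $H$. By continuity, every sufficiently small mean $\mu\ge0$ is attained with some $\sigma\le e^{4\eta}\mu/2$.

Let $T=\lceil H\ln(1/\eta)\rceil$ and $\zeta=\gamma^T\in[\eta^2/2,\eta]$. For $1\le t\le T$, choose $\sigma_t$ in this way so that the reward $R_t$ has mean
$$\mu_t=W\,\frac{1-\gamma^2}{1-\zeta^2}\,\gamma^{T-t}\le3\nu.$$
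Then $|R_t|\le C\nu$, $\sum_t\gamma^{T-t}\mu_t=W$ and $\sum_t\mu_t^2\le2\Lambda/(1-\eta^2)$. These $T$ steps have total efficiency at least
$$\exp\Big(-\frac{e^{8\eta}}{1-\eta^2}\cdot\frac\Lambda4\Big).\tag{10}$$

*Step 2: reaching the boundary.* Draw $\theta_0$ with density $\psi^2$ and $R_1,\dots,R_T$, all independently. For $y\in\mathbb R$ let $Y_0=v(\theta_0)+\gamma y$ and $Y_t=R_t+\gamma Y_{t-1}$. Then
$$Y_T=\gamma\zeta y+W+U,$$
where $U$ does not depend on $y$, has mean zero, and has variance at most $1+C\nu^2H\le C\Lambda$. Define
$$J(y)=(WH)^{-1/2}\,\mathbb E\big[\tau(Y_T)\,\mathbf 1\{|Y_t|\le W\text{ for }0\le t\le T\}\big].$$
Lemma 4 gives $J\ge0$ and $\int_{\mathbb R}J\le1/(\gamma\zeta)\le C$. We now bound $J$ from below on average.

For $1\le n\le T$ put $\Sigma_n=\sum_{t>T-n}\gamma^{T-t}(R_t-\nu)$. Since $W-Y_t=\gamma(W-Y_{t-1})-(R_t-\nu)$,
$$\gamma^n(W-Y_{T-n})=W-Y_T+\Sigma_n.\tag{11}$$
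The mean of $\Sigma_n$ satisfies
$$\mathbb E\Sigma_n=W\frac{1-\gamma^{2n}}{1-\zeta^2}-W(1-\gamma^n)\ge W\gamma^n(1-\gamma^n)\ge\zeta^2\nu n.$$
By Hoeffding's inequality, for small $\nu$,
$$\sum_{n=1}^T\Pr\big(\Sigma_n<-\tfrac18\big)\le\sum_{n\ge1}\exp\Big(-\frac{(1/8+\zeta^2\nu n)^2}{Cn\nu^2}\Big)\le\sum_{n\ge1}e^{-c/\nu-cn}\le\frac14.$$
Together with Chebyshev's inequality, this gives an event of probability at least $1/2$ on which $|U|\le C\sqrt\Lambda$ and every $\Sigma_n\ge-1/8$.

On that event, the values of $y$ with $Y_T\in[W-\frac14,W-\frac18]$ form an interval of length at least $1/8$ inside $[-S_0,S_0]$, where $S_0=C\sqrt\Lambda$. For these $y$, (11) gives $Y_t\le W$ for all $t$. Since $R_t\ge-1/H$, we also have $Y_t\ge-|y|-1$. This is at least $-W$, because $\sqrt\Lambda=W/\sqrt H$ and $H$ is large. By Lemma 4 and Fubini's theorem,
$$\int_{-S_0}^{S_0}J\ge\frac12\cdot\frac18\cdot\frac1{13}.\tag{12}$$

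*Step 3: avoiding cancellation.* The input $g$ has integral zero, so we need a place where $J$ changes. For $\omega\in[\frac18,\frac14]$ let $J_i=\int_{i\omega}^{(i+1)\omega}J$. By (12), there is an index $i_0$ with $|i_0|\le C\sqrt\Lambda$ and $J_{i_0}\ge c/\sqrt\Lambda$. Since $\sum_iJ_i\le C$, one of the next $C\sqrt\Lambda$ indices has $J_i\le J_{i_0}/2$. Hence some $i$ satisfies
$$|J_{i-1}-J_i|\ge c/\Lambda,\qquad|i\omega|\le C_1\sqrt\Lambda.\tag{13}$$
The constants $c$ and $C_1$ depend only on $\eta$, and not on $\omega$.

Apply Lemma 6 with $S=C_1\sqrt\Lambda+1$. For small $\nu$ we have $S+1\le W\le H/12$ and $S^2/H\le C\nu^2$. The resulting two-lane conveyors therefore have efficiency at least $e^{-4}$ and do not clip $g$.

Take $\omega=\gamma^N/4$ and $i$ as in (13). The final potential $r^*$ on the occupied lane is linear in $s$ and bounded by one. So we can choose $s\in[-S,S]$ with $s-r^*=i\omega$. Up to its efficiency, this conveyor outputs $\mathbf 1_{[s-\omega,s)}-\mathbf 1_{[s,s+\omega)}$.

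We join the two constructions on the lanes $\{1,2\}\times\mathbb R$. The first stages have vectors $\psi_t(j)\psi(\theta)$ and potentials $v_t(j)$, for $0\le t\le N$. They are followed by stages indexed by $t=0,\dots,T$, with vectors and potentials
$$\psi_N(j)\,\psi(\theta+\sigma_1+\dots+\sigma_t),\qquad v(\theta+\sigma_1+\dots+\sigma_t).$$
The joining step has efficiency one and moves a particle from $z$ to $v(\theta_0)+\gamma(z-r^*)$. This is $Y_0$ with $y=z-r^*$. If $M$ and $\rho$ now refer to the whole conveyor,
$$|\langle\tau,Mg\rangle|=\rho\,\gamma^{T+1}\sqrt{WH}\,|J_{i-1}-J_i|\ge\frac c\Lambda\,\rho\sqrt{WH}.\tag{14}$$

*Step 4: finitely many lanes and atoms.* Approximate the vectors in $L^2$ by nonnegative unit step functions on a common finite family of intervals. Approximate the potentials pointwise by step functions on the same intervals, with values in $[-1,1]$. Each interval, paired with $j\in\{1,2\}$, is then one lane of a finite conveyor. Since $r\mapsto A_r$ is bounded and strongly continuous, both $Mg$ and $\rho$ converge. So some finite conveyor satisfies (14) with a smaller $c$, and its efficiency is at least a constant times (10).

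As $k\to\infty$, $Q$ converges strongly to multiplication by $\mathbf 1_{[-W,W]}$, and the series (9) converges uniformly in $k$. Thus $\langle\tau,Mg\rangle$ converges to its value at $h=0$. Condition (7) therefore holds with $\delta=c/\Lambda$ for all large $k$. Lemma 5 gives $\varepsilon\le H^{-1/2}$ and
$$\|\tilde V-V^\pi\|_\xi\ge c\,\Lambda^{-3/2}\sqrt W\exp\Big(-\frac{e^{8\eta}}{1-\eta^2}\cdot\frac\Lambda4\Big).$$
Since $\Lambda^{-3/2}\ge c\,e^{-\eta\Lambda}$, the right side is at least $c\sqrt W\exp\big(-(1+O(\eta))\Lambda/4\big)$. ∎
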